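# A short proof of Both's convergence rates for alternating minimization in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Both (2022) established convergence rates for the alternating minimization of a two-block convex objective, consisting of a blockwise smooth part and a block-separable non-smooth part, in Banach spaces. He treated three cases: (i) quasi-strong convexity; (ii) quadratic functional growth; and (iii) plain convexity with a compact initial level set. We derive all three from one elementary inequality, by three choices of a scalar parameter. In case (i) we obtain the same linear rate, with negative factors read as zero. In case (ii) the published bound needs a restriction on the constants. We prove a bound that needs none and is at least as strong wherever the original proof applies. In case (iii) we obtain a stronger sublinear bound, with no initial phase to analyze.

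**Keywords** Convex optimization · Alternating minimization · Rate of convergence · Quadratic growth · Banach spaces

## 1 Introduction

*Alternating minimization* minimizes a function of two blocks of variables exactly over each block in turn. For convex problems, its rate of convergence can be bounded using only the smoothness within each block. In Euclidean spaces this was shown by Beck and Tetruashvili [2] for smooth objectives, and by Beck [1] in the presence of separable non-smooth terms.

Both [3] extended these results to Banach spaces and to two relaxations of strong convexity studied in [10]. His main result consists of three theorems. The first is proved by a rescaled descent estimate, and the second by a separate estimate involving gradients at two points. The third takes two further lemmas and splits the iteration into a linear and a sublinear phase. We know of no other proof of these theorems in their full generality.

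Related arguments exist under stronger assumptions. Tupitsa et al. [13] obtain the product form of the linear rate for strongly convex problems in finite dimensions, through the proximal Polyak–Łojasiewicz inequality of [8]. Mairal [9] and Hong et al. [6] view two-block minimization in Euclidean spaces as a majorization method for a single block; in [9] this assumes strong convexity in the other block. For a quadratic smooth part in Hilbert spaces, Häusner et al. [5] analyze an inexact scheme under quadratic growth, and Park [12] characterizes the sharp contraction factor.

The purpose of this note is to replace the three proofs in [3] by one. At the current iterate we linearize the smooth part in *both* blocks, although only one is about to be updated. The resulting model is separable, so the block that was just minimized stays optimal for the model wherever the other block moves. A half-step can therefore be compared with a move of both blocks along the segment to a minimizer.

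Comparison along this segment is Nesterov's technique for proximal gradient methods [11]. Mairal [9, Proposition 2.2] uses it for majorization methods, and the function $\rho$ and the form of the sublinear bound below already appear there, the former under strong convexity. Our test point is the one used in [3]. The induction in Sect. 5 is the standard one for the Frank–Wolfe method [4, 7]. Our contribution is to combine these ideas into a single estimate that holds in the whole setting of [3] and makes its remaining steps unnecessary.

The model problem is stated in Sect. 2. The estimate is proved and applied to the quasi-strongly convex case in Sect. 3, and then to quadratic growth (Sect. 4) and plain convexity (Sect. 5). Sect. 6 shows that the two linear bounds, as printed in [3], need restrictions on the constants. The proofs are compared in Sect. 7.

## 2 Alternating minimization for the two-block model problem

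Consider

$$\min\{H(x)\equiv f(x_1,x_2)+g_1(x_1)+g_2(x_2)\mid x=(x_1,x_2)\in\mathcal B_1\times\mathcal B_2\},\tag{1}$$

with the following properties, for $i=1,2$:

- (P1) $(\mathcal B_i,\|\cdot\|_i)$ is a Banach space.
- (P2) $g_i:\mathcal B_i\to\mathbb R\cup\{\infty\}$ is proper and convex. Write $\mathcal D:=\operatorname{dom}g_1\times\operatorname{dom}g_2$.
- (P3) $f:\mathcal B_1\times\mathcal B_2\to\mathbb R$ is convex and Fréchet differentiable on $\mathcal D$.
- (P4) The minimum $H^*$ in (1) is attained. Write $X$ for the set of minimizers.
- (P5) If either block of a point of $\mathcal D$ is fixed, $H$ attains its minimum over the other block.

---

**Algorithm 1** Alternating minimization for problem (1)

**Initialization:** Choose $x^0\in\mathcal D$ with $x_2^0\in\arg\min H(x_1^0,\cdot)$.

**General step:** For $k\ge0$, choose
$$x_1^{k+1}\in\arg\min H(\cdot,x_2^k),\qquad x_2^{k+1}\in\arg\min H(x_1^{k+1},\cdot).$$

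---

Put $x^{k+1/2}:=(x_1^{k+1},x_2^k)$. We call $x^k\to x^{k+1/2}$ a *half-step in block 1* and $x^{k+1/2}\to x^{k+1}$ a *half-step in block 2*. A half-step never increases $H$, and it starts at a point that is optimal in the other block.

The norms and the smoothness of $f$ enter through two assumptions:

- (A1) There are a norm $\|\cdot\|$ on $\mathcal B_1\times\mathcal B_2$ and constants $\beta_i\ge0$ with $\beta_i\|x_i\|_i^2\le\|x\|^2$ for all $x$.
- (A2) There are $L_i\in(0,\infty]$, not both infinite, such that, if $L_i<\infty$ and $x,y\in\mathcal D$ differ only in block $i$, then
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{L_i}{2}\|y_i-x_i\|_i^2.$$

The inequality in (A2) is part of the hypotheses of [3]. It also follows from $L_i$-Lipschitz continuity of $\nabla_i f$ in block $i$, by integration along the segment.

We abbreviate

$$a_i:=\frac{\beta_i}{L_i}\in[0,\infty),\qquad e(x):=H(x)-H^*,\qquad e_k:=e(x^k),\qquad d(x):=\inf_{y\in X}\|x-y\|.$$

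**Remark 1** (Generality) All hypotheses in this note are implied by their counterparts in [3], where the $g_i$ are additionally assumed subdifferentiable. As in [3], the norms in (A1), (A2) and in the convexity assumptions below may be semi-norms, since definiteness is never used.

## 3 Linear convergence under quasi-strong convexity

The first case is governed by the following assumption:

- (A3a) There is $\sigma>0$ such that every $x\in\mathcal D$ has a nearest point $\bar x\in X$ with
$$f(x)+\langle\nabla f(x),\bar x-x\rangle+\frac\sigma2\|x-\bar x\|^2\le f(\bar x).$$

Write $[r]_+:=\max\{r,0\}$.

**Theorem 1** (cf. [3, Theorem 1]) *Under (P1)–(P5), (A1), (A2) and (A3a), the iterates of Algorithm 1 satisfy*

$$e_{k+1}\le\left[1-\frac{\sigma\beta_1}{L_1}\right]_+\left[1-\frac{\sigma\beta_2}{L_2}\right]_+e_k\qquad\text{for all }k\ge0.$$

The bound in [3] is written without positive parts. Theorem 1 implies it whenever its right-hand side is non-negative, and otherwise it cannot hold; see Example 1.

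The following lemma is the only auxiliary result of this note.

**Lemma 1** (Half-step inequality) *Assume (P1)–(P5), (A1) and (A2). Either let $\sigma=0$, or assume (A3a) with modulus $\sigma$. If $x\to x^+$ is a half-step in a block $i$ with $a_i>0$, then*

$$e(x^+)\le(1-t)\,e(x)+\frac t2\left(\frac t{a_i}-\sigma\right)d(x)^2\qquad\text{for all }t\in[0,1].\tag{2}$$

**Proof** By symmetry, let $i=1$. Define

$$\ell(y):=f(x)+\langle\nabla f(x),y-x\rangle+g_1(y_1)+g_2(y_2).$$

This function is convex, and $\ell(x)=H(x)$. Since $x_2$ minimizes $H(x_1,\cdot)$, it also minimizes $\ell(x_1,\cdot)$. Indeed, for $w=(x_1,w_2)\in\mathcal D$ and $s\downarrow0$, differentiability of $f$ and convexity of $g_2$ give

$$0\le H(x+s(w-x))-H(x)\le s\,(\ell(w)-\ell(x))+o(s).$$

As $\ell$ is separable, $x_2$ then minimizes $\ell(z_1,\cdot)$ for *every* $z_1\in\operatorname{dom}g_1$.

Let $y\in X$ and $z:=(1-t)x+ty\in\mathcal D$. We use (i) the optimality of $x_1^+$; (ii) assumptions (A2) and (A1); (iii) the observation just made; and (iv) the convexity of $\ell$:

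$$\begin{aligned}
H(x^+)\overset{(i)}{\le}H(z_1,x_2)
&\overset{(ii)}{\le}\ell(z_1,x_2)+\frac{t^2}{2a_1}\|y-x\|^2\\
&\overset{(iii)}{\le}\ell(z)+\frac{t^2}{2a_1}\|y-x\|^2\\
&\overset{(iv)}{\le}(1-t)H(x)+t\,\ell(y)+\frac{t^2}{2a_1}\|y-x\|^2.
\end{aligned}$$

Assumption (A3a) says that $\ell(\bar x)\le H^*-\frac\sigma2d(x)^2$, so $y=\bar x$ gives (2). For $\sigma=0$, convexity of $f$ gives $\ell(y)\le H(y)=H^*$, and we take the infimum over $y\in X$. $\square$

**Proof of Theorem 1** For $t=\min\{1,\sigma a_i\}$ the last term of (2) is non-positive, so $e(x^+)\le[1-\sigma a_i]_+\,e(x)$. If $a_i=0$, this holds because $H$ does not increase. Apply it to the two half-steps. $\square$

## 4 Linear convergence under quadratic functional growth

We now replace (A3a) by a growth condition:

- (A3b) There is $\kappa>0$ such that $e(x)\ge\frac\kappa2d(x)^2$ for all $x\in\mathcal D$.

Define $\rho(q):=1-q/4$ for $0\le q\le2$, and $\rho(q):=1/q$ for $q\ge2$.

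**Theorem 2** (cf. [3, Theorem 2]) *Under (P1)–(P5), (A1), (A2) and (A3b), the iterates of Algorithm 1 satisfy*

$$e_{k+1}\le\rho(\kappa a_1)\,\rho(\kappa a_2)\,e_k\qquad\text{for all }k\ge0.\tag{3}$$

*In particular, if $\kappa a_i\le4+2\sqrt2$ for $i=1,2$, then*

$$e_{k+1}\le\left(1-\frac{\kappa\beta_1}{8L_1}\right)\left(1-\frac{\kappa\beta_2}{8L_2}\right)e_k.\tag{4}$$

**Proof** Let $q:=\kappa a_i$. If $q>0$, then (2) with $\sigma=0$ and (A3b) give

$$e(x^+)\le\left(1-t+\frac{t^2}{q}\right)e(x).$$

For $t=\min\{1,q/2\}$ this reads $e(x^+)\le\rho(q)e(x)$, which also holds for $q=0$. The two half-steps yield (3).

For (4), it suffices that $\rho(q)\le1-q/8$. This is clear for $q\le2$, and for $q\ge2$ it is equivalent to $(q-4)^2\le8$. $\square$

In [3], the bound (4) is stated without a restriction on $\kappa a_i$. Its proof there uses $\kappa a_i/4$ as the weight of a convex combination, and so requires $\kappa a_i\le4$. Example 2 shows that some restriction is necessary.

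## 5 Sublinear convergence under plain convexity

In the last case we assume only that the initial level set stays within a bounded distance of $X$:

- (A3c) There is $R<\infty$ such that $d(x)\le R$ whenever $H(x)\le H(x^0)$.

In [3] this level set is assumed compact, and the constant $R$ defined there satisfies (A3c). For the bound to be finite, here as in [3], one needs $a_1+a_2>0$.

**Theorem 3** (cf. [3, Theorem 3]) *Assume (P1)–(P5), (A1), (A2), (A3c) and $a_1+a_2>0$. Put*

$$c:=R^2\left(\frac{\beta_1}{L_1}+\frac{\beta_2}{L_2}\right)^{-1}.$$

*Then the iterates of Algorithm 1 satisfy*

$$e_k\le\frac{4c}{k+2}\qquad\text{for all }k\ge1.\tag{5}$$

*In particular, for every $m\ge0$ and $p\in[1,2]$,*

$$e_k\le\max\left\{2^{-k}e_0,\ \frac{4c}{[k-m]_++p}\right\}\qquad\text{for all }k\ge0.\tag{6}$$

Theorem 3 of [3] is (6) for one particular pair $m=m^*\ge0$, $p=p^*\in[1,2]$.

**Proof** Apply (2) with $\sigma=0$ to the block with the larger $a_i$, for which $R^2/(2a_i)\le c$. The other half-step does not increase $e$, so

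$$e_{k+1}\le(1-t)e_k+ct^2\qquad\text{for all }k\ge0,\ t\in[0,1].$$

The choice $t=1$ gives $e_1\le c$, hence (5) for $k=1$. If (5) holds for $k$, then $t=2/(k+2)$ gives

$$e_{k+1}\le\frac{4c\,(k+1)}{(k+2)^2}\le\frac{4c}{k+3}.$$

This proves (5). The bound (6) is trivial for $k=0$. For $k\ge1$ it follows from $[k-m]_++p\le k+2$. $\square$

**Remark 2** (Using both half-steps) Although this is not needed to recover [3], the bound (5) can be improved to $e_k\le2c/(k+1)$ for $k\ge1$. Suppose that $e(x)\le2R^2/s$ for some $s>0$. Then (2) with $\sigma=0$ and $t=2a_i/(s+2a_i)$ gives

$$e(x^+)\le2R^2\,\frac{s+3a_i}{(s+2a_i)^2}\le\frac{2R^2}{s+a_i},$$

and this also holds for $a_i=0$. Each iteration thus adds $a_1+a_2$ to $s$. Since $e_1\le c$, we may start at $k=1$ with $s=2(a_1+a_2)$.

## 6 Two examples on the range of the constants

In both examples $\mathcal B_1=\mathcal B_2=\mathbb R$, all norms are Euclidean, and $\beta_1=\beta_2=1$.

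**Example 1** (The positive parts in Theorem 1) Let $f(x)=\frac12x_1^2$ and $g_1=g_2=0$. Then $X=\{0\}\times\mathbb R$, and (A3a) holds with $\sigma=1$. The constants $L_1=2$ and $L_2=\frac12$ are admissible. For $x^0=(1,0)$, the bound without positive parts would read $e_1\le-\frac14$. Thus the inequality $\sigma a_i\le1$ used in [3] does not follow from the hypotheses. The exception is harmless: if $\sigma a_i>1$, Theorem 1 shows that one iteration reaches a minimizer.

**Example 2** (The restriction in (4)) Let $f(x)=\frac12(x_1-x_2)^2$ and $g_i(x_i)=4x_i^2$. Then $X=\{0\}$, $L_1=L_2=1$, and (A3b) holds with $\kappa=8$. Without a restriction, (4) would give $e_1=0$. However, each half-step sets the updated coordinate to one ninth of the other. From $x^0=(9,1)$ we obtain $x^k=81^{-k}(9,1)$, so $e_k>0$ for all $k$. The bound (3) still applies and gives the factor $1/64$.

## 7 Discussion and concluding remarks

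The three rates follow from inequality (2) by the choices below. Equation and lemma numbers in the last column refer to [3].

| Assumption | Choice of $t$ | Steps replaced |
|---|---|---|
| (A3a) | $\min\{1,\sigma a_i\}$ | The rescaling, the separate estimates (8)–(10), and the claim $\sigma a_i\le1$ |
| (A3b) | $\min\{1,\kappa a_i/2\}$ | The second descent argument (16)–(20) |
| (A3c) | $2/(k+2)$ | Lemmas 1 and 2, the two phases, and the estimate of the switching index |

For Theorem 1 alone, the ingredients are those of [3], and the model $\ell$ reduces them to one chain of four inequalities without subdifferential calculus. The larger saving is that this chain also proves the other two theorems.

For $\sigma=0$, its quadratic term is half of the one obtained from [3, Eq. (20)]. This improves the constant in Theorem 2. It also lets the better block alone deliver the two-block constant of Theorem 3, so that a one-line induction suffices. Finally, the choice $t=1$ gives $e_1\le c$ however large $e_0$ is, which is why no initial linear phase has to be analyzed.

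## References

1. Beck, A.: On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J. Optim.* **25**, 185–209 (2015)
2. Beck, A., Tetruashvili, L.: On the convergence of block coordinate descent type methods. *SIAM J. Optim.* **23**, 2037–2060 (2013)
3. Both, J.W.: On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces. *Optim. Lett.* **16**, 729–743 (2022). arXiv:1911.00404; numbering follows the journal version
4. Frank, M., Wolfe, P.: An algorithm for quadratic programming. *Naval Res. Logist. Q.* **3**, 95–110 (1956)
5. Häusner, P., Rudzusika, J., Sjölund, J., Öktem, O.: Learning inexact alternating minimization for convex problems with quadratic coupling. arXiv:2611.12544
6. Hong, M., Wang, X., Razaviyayn, M., Luo, Z.-Q.: Iteration complexity analysis of block coordinate descent methods. *Math. Program.* **163**, 85–114 (2017). arXiv:1310.6957
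7. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: *Proceedings of ICML* (2013)
8. Karimi, H., Nutini, J., Schmidt, M.: Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In: *Proceedings of ECML PKDD* (2016)
9. Mairal, J.: Optimization with first-order surrogate functions. In: *Proceedings of ICML* (2013). arXiv:1305.3120
10. Necoara, I., Nesterov, Y., Glineur, F.: Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* **175**, 69–107 (2019)
11. Nesterov, Y.: Gradient methods for minimizing composite functions. *Math. Program.* **140**, 125–161 (2013)
12. Park, J.: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv:2612.49630
13. Tupitsa, N., Dvurechensky, P., Gasnikov, A., Guminov, S.: Alternating minimization methods for strongly convex optimization. arXiv:1911.08987
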